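# Iterated Weak Dominance after Cheap Talk: A Dichotomy for Well-Founded Games without Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt and Simon showed that an SPE-invariant well-founded game can be solved by one specific, possibly transfinite, iterated elimination of weakly dominated strategies. We ask what the other orders of elimination can produce. Consider a well-founded game with perfect information and finitely many outcomes, in which no player is indifferent between two distinct outcomes. Let the players first announce natural numbers that have no effect on the payoffs.

We prove a dichotomy. If some player can force his favourite outcome, then it is the only solution. Otherwise every outcome of the game is a solution. In fact, elimination can then reach every non-empty restriction of the original game, up to duplicate strategies, even if only one strategy is removed at a time. For two players one announcement per player suffices, and this is optimal. For more players three rounds of announcements suffice.

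## 1 Introduction

The result of an iterated elimination of weakly dominated strategies (IEWDS) may depend on the order of elimination. For finite games there is a well-known exception. If no player is indifferent between two distinct outcomes, the order is essentially irrelevant [7], and the same holds under the weaker condition of transference of decisionmaker indifference (TDI) [10]. Consequently, however we solve a finite perfect information game of this kind, we obtain its subgame perfect equilibrium (SPE) outcome.

Apt and Simon [2, 3] studied *well-founded* games, in which all plays are finite but the tree may be infinite. They called a game *SPE-invariant* if it has an SPE and in each subgame all SPEs are payoff equivalent. They proved that a particular transfinite IEWDS solves such a game and retains its SPEs [3, Theorem 11]. Their main illustration is a centipede game preceded by the choice of a number.

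This raises the question of which outcomes the *other* orders can select. The question is of interest even when the chosen number has no effect on the rest of the game.

**Example 1.** Player 1 either resigns or continues. If he continues, player 2 either resigns or takes a draw. Elimination can solve this game only as a draw.

Now let player 1 first announce a natural number $l$. Every strategy of player 2 that resigns after some announcement is weakly dominated. Remove these strategies, except those of the form "resign iff $l\ge h$". In the resulting game "announce $l$ and continue" is weakly dominated by "announce $l+1$ and continue". So we can remove these strategies of player 1 in turn, for $l=0,1,2,\dots$. Only resignation remains, and the game is solved as a loss for player 1. □

We determine how far this phenomenon goes. Let $G$ be a well-founded game with finitely many outcomes and without ties. Call a player a *dictator* if he can force his favourite outcome in $G$. Precede $G$ by public announcements of natural numbers: one per player if there are two players, and three per player if there are more. The extended game is SPE-invariant and has the same SPE outcome as $G$. Theorems 10 and 16 state the following.

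- If $G$ has a dictator, then the SPE outcome is the only solution of the extended game.
- If $G$ has no dictator, then IEWDS can reduce the extended game to any non-empty restriction of the reduced strategic form of $G$, up to duplicates. In particular, every outcome of $G$ is a solution.

For instance, take a win/draw/lose game in which all three results occur and both players can secure a draw. After two announcements it can be solved with any of the three results. Elimination can also end in a game such as Matching Pennies (Corollary 11). On the other hand, when $G$ is finite, a player who makes no announcement keeps his security level (Proposition 12).

The argument of Example 1 does not suffice for these results. It leaves player 2 with a dominant strategy, and a dominant strategy can never be removed. We have to reach a stage at which *every* strategy of *every* player is dominated, without turning anybody into a dictator on the way. The results depend on the freedom to choose the order, and they make no claim about maximal elimination.

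Infinite chains of dominance are a familiar source of anomalies. Jackson [8] showed that they make implementation in undominated strategies extremely permissive, and our "ladders" are chains of this kind. In his setting the chains are built into the mechanism. Here the numbers are irrelevant to the payoffs, and the chains are created by the elimination itself. Dufwenberg and Stegeman [6] showed that even strict dominance is order dependent in infinite games. Conditions that restore order independence are studied there and in [5, 9]. Ben-Porath and Dekel [4] showed that a *costly* pre-play signal, combined with IEWDS, can select an outcome. For weak dominance, the order independence theorems of [7, 10], and their later treatments in [1, 11], concern finite games. We know of no earlier description of the set of solutions for a class of infinite games on which order independence fails.

## 2 Preliminaries

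There are $n\ge2$ players, who form the set $N$. Outcomes are payoff vectors. Throughout, each game has **finitely many outcomes** and **no ties**: two distinct outcomes give different payoffs to each player. Generic finite games qualify, as do strictly competitive games with finitely many outcomes. We write $a<_ib$ if player $i$ prefers $b$ to $a$.

### 2.1 Strategic games

A **strategic game** $K$ consists of non-empty strategy sets $K_1,\dots,K_n$ and a function assigning an outcome to each joint strategy. A **restriction** of $K$ is obtained by passing to non-empty subsets of the sets $K_i$. A game is **trivial** if it has one outcome. We identify an outcome with the trivial game in which each player has one strategy.

A strategy $s$ of player $i$ **dominates** $s'$ if it is at least as good for $i$ against all joint strategies of the opponents, and better against some. As in [3], an **IEWDS** is a possibly transfinite sequence of steps, each of which removes some strategies dominated in the current game. At limit stages we take intersections. An outcome is a **solution** of $K$ if some IEWDS leads from $K$ to a trivial game with this outcome.

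We call $K$ a **copy** of $L$ if there are surjections $K_i\to L_i$ that preserve outcomes. So $K$ is $L$ with some strategies duplicated. We write $K\rightsquigarrow L$ if $K$ can be reduced to a copy of $L$ by an IEWDS in which each step concerns a single player.

**Note 2.**

(i) *The relation $\rightsquigarrow$ is transitive.*

(ii) *If $K\rightsquigarrow L$, then $K$ can be reduced to a copy of $L$ by removing one dominated strategy at a time.*

**Proof.** (i) Taking preimages turns an IEWDS in a game into an IEWDS in any copy of it.

(ii) Consider a step that removes a set $X\subseteq K_i$. Dominance is a strict partial order on $K_i$ that is not affected by removing strategies of player $i$. Well-order $K_i$, and let $D$ be the set of strategies not dominated by an earlier one. The earliest strategy dominating a given $s$ belongs to $D$, and it comes after $s$ if $s\in D$. So we can remove the elements of $X\setminus D$ one by one, and then those of $X\cap D$ in increasing order. □

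A game is **free for $i$** if every strategy of player $i$ is dominated in it. In such a game we may remove any strategies of player $i$ we like. A game is **free** if it is free for all players.

In the **sum** $\bigoplus^k_{w\in W}K^w$, player $k$ selects an index $w$ together with a strategy in $K^w$. Each other player selects a strategy in every summand, and the selected summand determines the outcome. We write $K\oplus^kL$ for a sum of two games. If $i\ne k$ and some summand is free for $i$, then so is the sum.

### 2.2 Well-founded games

By an **extensive game** we mean a game with perfect information on a tree without infinite paths. Such trees admit induction on their rank.

We identify an extensive game $G$ with its **reduced strategic form**, defined recursively. A leaf is identified with its outcome. If player $k$ moves at the root, then $G=\bigoplus_w^kG^w$, where $G^w$ is the subgame rooted at the child $w$. The usual strategic form $\Gamma(G)$ is a copy of this game, so $G\rightsquigarrow L$ implies $\Gamma(G)\rightsquigarrow L$.

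The **value** $\mathit{val}(G)$ of a leaf is its outcome. The value of any other node is the best value of a child, for the player who moves there. We use the following facts.

**Theorem 3** ([2, Theorem 8, Corollary 9, Theorems 13 and 14]). *Let $G$ be an extensive game with finitely many outcomes and no ties.*

(i) *$G$ has an SPE, and every SPE yields $\mathit{val}(G)$.*

(ii) *If a player cannot force an outcome $a$, then his opponents have a joint strategy under which $a$ never results.*

For (ii), regard the opponents as a single player in a win or lose game. By (i), applied to all subgames, the games we consider are SPE-invariant.

Player $j$ can be **held to** $a$ if his opponents have a joint strategy against which all his strategies yield outcomes $\le_ja$. By (i), each player can be held to $\mathit{val}(G)$. The **favourite** outcome of a player is his best outcome among those occurring in $G$. He is a **dictator** in $G$ if he can force it, in which case it equals $\mathit{val}(G)$.

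A **truncation** of $G$ replaces some disjoint subgames by leaves carrying their values. This does not change the values of the remaining nodes. Given a path $v_0,\dots,v_T$ from the root to a leaf, the **truncations along the path** are the games $G_0,\dots,G_T$, where the non-leaf nodes of $G_t$ are $v_0,\dots,v_{t-1}$.

Finally, let
$$A_kK:=\bigoplus\nolimits^k_{m\in\mathbb N}K,\qquad AK:=A_1A_2\cdots A_nK .$$
So $A_kG$ is $G$ preceded by a public **announcement** of player $k$, and $AG$ is $G$ preceded by a **round** of announcements. Announcements change neither the value nor the set of dictators. By renaming the messages we get
$$A_kK\;\cong\;K\oplus^kA_kK\;\cong\;A_kK\oplus^kA_kK. \tag{1}$$

## 3 Preliminary lemmas

The first two lemmas are versions of the lifting arguments of [3, Sections 3 and 4]. We shall often use them without mention.

**Lemma 4.** *If $K^w\rightsquigarrow L^w$ for all $w$, then $\bigoplus^k_wK^w\rightsquigarrow\bigoplus^k_wL^w$.*

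**Proof.** Well-order the summands and treat them one after another. When a step in $K^w$ removes a set $X$, remove from the sum all strategies whose $w$-component lies in $X$. Each of them is dominated by the strategy obtained by improving this component. Forming sums commutes with decreasing intersections, and a sum of copies is a copy of the sum. □

**Lemma 5.** *If $G'$ is a truncation of $G$, then $G\rightsquigarrow G'$. If a player can be held to $a$ in $G'$, then he can be held to $a$ in $G$.*

**Proof.** By induction on the rank and Lemma 4, $G$ reduces to the sum of the values of its children. Removing the suboptimal moves then gives $G\rightsquigarrow\mathit{val}(G)$. The claim for an arbitrary truncation follows by another induction, again using Lemma 4. For the second claim, let the opponents follow an SPE in each truncated subgame. □

**Note 6.** *If $G$ has a dictator, then $\mathit{val}(G)$ is the only solution of $G$.*

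**Proof.** It is a solution by Lemma 5. A strategy that forces the dictator's favourite outcome is never dominated, so it belongs to every trivial game that can be reached. □

In the rest of this section there are two players, $i$ and $j$. We show that if $j$ is not a dictator, then $G$ reduces to one of two small games.

- For $u>_iy$, let $C_i(u,y):=u\oplus^iy$ be the game in which $i$ chooses between $u$ and $y$.
- A **gamble for $j$** is a game $z\oplus^jC_i(u,y)$ in which $j$ ranks $z$ strictly between $u$ and $y$. We call the two strategies of $j$ *Out* (which yields $z$) and *In*.

**Lemma 7.** *Suppose that $x=\mathit{val}(G)$ is the favourite outcome of $j$ and that $j$ is not a dictator. Then one of the following holds.*

(a) *$G\rightsquigarrow C_i(x,y)$ for some $y$, and $j$ can be held to $y$ in $G$.*

(b) *$G$ reduces to a gamble $z\oplus^jC_i(x,y)$ for $j$, and $j$ can be held to $z$ in $G$.*

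**Proof.** We use induction on the rank. The game is not a leaf.

*Case 1.* Player $j$ moves at the root.

He cannot force $x$ in any direct subgame. Apply the induction hypothesis to the children with value $x$, and truncate the others. Each option of $j$ is now either a game $C_i(x,y_w)$ or a sure outcome $z_w<_jx$, and there is an option of the first kind.

The strategy of $i$ that chooses $x$ everywhere dominates all his other strategies. Keep only this strategy and the one that chooses $y_w$ everywhere. Let $y$ be the best of the outcomes $y_w$ for $j$, and let $z$ be the best of the outcomes $z_w$, if there are any. The options with $y_w\neq y$ or $z_w\ne z$ are dominated, and we remove them.

If $z$ exists and $z>_jy$, we have reached a gamble. Otherwise any remaining sure options are dominated as well, and we reach $C_i(x,y)$. By combining his strategies from the direct subgames, $i$ holds $j$ to $z$ in the first situation and to $y$ in the second.

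*Case 2.* Player $i$ moves at the root.

Suppose some child has a value $y\ne x$. Truncate all children and remove the moves with values other than $x$ and $y$. This gives $C_i(x,y)$, and $i$ holds $j$ to $y$ by moving to that child and following an SPE.

Otherwise all children have value $x$, and $j$ cannot force $x$ in some $G^w$. Apply the induction hypothesis to $G^w$. By moving to $w$, player $i$ can hold $j$ in $G$ to the same outcome as in $G^w$. If $w$ is the only child, we are done. If not, truncating the other children gives $i$ an additional sure option $x$.

In case (a) this option is a duplicate. In case (b) compare it with the strategy $s$ that moves to $w$ and chooses $x$ there.

- If $z>_ix$, then $s$ dominates the sure option. Removing the latter leaves the gamble.
- If $z<_ix$, then the sure option dominates $s$. Once $s$ is removed, *Out* dominates *In*, because $z>_jy$. Removing *In* leaves $C_i(x,z)$, so (a) holds with $z$ in place of $y$. □

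**Lemma 8.** *Suppose that $j$ is not a dictator in $G$, and let $x=\mathit{val}(G)$. Then one of the following holds.*

(a) *$G\rightsquigarrow C_i(x,y)$ for some $y$, and $j$ can be held to $y$ in $G$.*

(b) *$G$ reduces to a gamble for $j$.*

**Proof.** By Lemma 7 we may assume that some leaf has an outcome $>_jx$. Consider the truncations along the path $v_0,\dots,v_T$ to this leaf. Player $j$ is a dictator in $G_0$ but not in $G_T$. Choose $t$ such that he is a dictator in $G_{t-1}$ but not in $G_t$. Then all outcomes of $G_{t-1}$ are $\le_jx$, and $j$ has a strategy $f$ that forces $x$ in $G_{t-1}$.

If all outcomes of $G_t$ are $\le_jx$, apply Lemma 7 to $G_t$ and use Lemma 5. Otherwise some child of $v_{t-1}$ has a value $y>_jx$. The value $u$ of $v_{t-1}$ satisfies $u\le_jx$, so $i$ moves at this node and $u>_iy$. In $G_t$, reduce the subgame at $v_{t-1}$ to $C_i(u,y)$. In the resulting game all outcomes other than $y$ are $\le_jx$, and $f$ yields only $x$ or $y$.

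Exactly one strategy of $j$ never leaves the path. Call it *In*. Any other strategy of $j$ yields only outcomes $\le_jx$. So it either always yields $x$, in which case we call it *sure*, or it is dominated by $f$. Keep only *In* and the sure strategies.

The strategies of $i$ now differ only in their outcome against *In*. Let $u'$ be the best such outcome for $i$. Then $u'\ge_iu>_iy$, and hence $u'\le_jx$. Remove the strategies of $i$ whose outcome against *In* is neither $u'$ nor $y$.

If $u'=x$, then *In* dominates the sure strategies, and we reach $C_i(x,y)$. Since $j$ can be held to $x<_jy$, (a) holds. If $u'\ne x$, then $f$ differs from *In* and is therefore sure. We have then reached the gamble $x\oplus^jC_i(u',y)$. □

## 4 Two-player games

In this section $n=2$, so $AG=A_1A_2G$.

For distinct outcomes $x,y$, the **ladder** $\Lambda_j(x,y)$ is the following game. Player $j$ chooses a *rung* $m\in\mathbb N$, and his opponent $i$ chooses a *threshold* $h\in\mathbb N\cup\{\infty\}$. The outcome is the better of $x,y$ for $j$ if $m\ge h$, and the worse one otherwise. Rung $m+1$ dominates rung $m$, so the ladder is free for $j$. Moreover,
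$$A_jC_i(x,y)\rightsquigarrow\Lambda_j(x,y). \tag{2}$$
Indeed, the strategy of $i$ that always chooses $x$ dominates all his other strategies, and it corresponds to one of the thresholds $0,\infty$. So we may keep exactly the threshold strategies.

**Lemma 9.** *If a two-player game $G$ has no dictator, then $AG$ reduces to a free game.*

**Proof.** Let $x=\mathit{val}(G)$. Apply Lemma 8 with $j=2$. Alternative (b) leads to Case 1 below. Under alternative (a) we have
$$G\rightsquigarrow C_1(x,z),\quad\text{and player 2 can be held to } z \text{ in } G. \tag{3}$$
If $x$ is not the favourite outcome of player 1, we are in Case 2. Otherwise Lemma 7 with $j=1$ leads to Case 3 or Case 4.

*Case 1.* $G$ reduces to a gamble for player 2.

Let $z$ be the outcome of *Out*, and let $a<_2z<_2b$ be the other two outcomes. We index the messages of player 1 by the integers. By (2),
$$AG\rightsquigarrow\bigoplus\nolimits^1_{l\in\mathbb Z}\bigl(z\oplus^2\Lambda_2(a,b)\bigr).$$
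Every strategy of player 2 that uses a rung in some summand is dominated. Keep only the strategies $t_h$, for $h\in\mathbb Z\cup\{\infty\}$, where $t_h$ chooses $z$ if $l<h$ and rung $0$ otherwise. The one undominated strategy, $t_\infty$, is among them.

Up to duplicates, player 1 now chooses a pair $(l,c)$ with $c\in\{a,b\}$. The outcome is $z$ if $l<h$ and $c$ otherwise. Since $c\ne z$, the pair $(l,c)$ is dominated by $(l+1,c)$ or by $(l-1,c)$. Remove all pairs $(l,a)$. The game remains free for player 1. It is also free for player 2, since $t_h$ is now dominated by $t_{h'}$ for every integer $h'<h$.

*Case 2.* (3) holds and the favourite outcome $b$ of player 1 differs from $x$.

By (1) and (2), $AG\rightsquigarrow\Lambda_2(x,z)\oplus^1AG$, and this game is free for player 2. Let $(\sigma,\tau)$ be an SPE of $G$, and let $(\sigma^*,\tau^*)$ yield $b$. For $h\in\mathbb N$ define a strategy $t_h$ of player 2 in $AG$ as follows. After a message $l<h$ he announces $0$ and plays $\tau$. After a message $l\geq h$ he announces $1$ and plays $\tau^*$. Keep only the strategies of player 2 whose second component is some $t_h$. The game remains free for him.

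Let $s_l$ be a strategy of player 1 in the second summand that announces $l$, answers $0$ by $\sigma$, and answers $1$ by $\sigma^*$. Against $t_h$ it yields $x$ if $l<h$ and $b$ otherwise. No strategy announcing $l$ does better. So $s_{l+1}$ dominates every strategy announcing $l$. Further, $s_0$ dominates the strategies of player 1 in the ladder, since these yield only $x$ and $z<_1x$. So the game is free.

*Case 3.* (3) holds, $x$ is the favourite outcome of player 1, $G\rightsquigarrow C_2(x,y)$, and some strategy $\tau_0$ holds player 1 to $y$ in $G$.

The game $A_2C_2(x,y)$ is a copy of $C_2(x,y)$, so (2) gives $AG\rightsquigarrow\Lambda_1(x,y)$. Hence, by (1), (2) and (3),
$$AG\rightsquigarrow\Lambda_1(x,y)\oplus^1D,\qquad\text{where } D:=G\oplus^2\Lambda_2(x,z).$$
A strategy of player 2 is a pair $(h,t)$ with $h$ a threshold and $t\in D_2$. Both players prefer $x$ to $y$, so $(0,t)$ dominates $(h,t)$ for $h\ne0$. Keep only the pairs $(0,t)$, for all $t$, and the pairs $(h,\tau_0)$, for all $h$.

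Rung $0$ of player 1 yields $x$ against each $(0,t)$, and $y$ against each $(h,\tau_0)$ with $h\neq0$. So it is at least as good as each of his strategies in $D$. Each rung is dominated by the next one, so the game is free for player 1.

Let $a$ be the worse of $x,z$ for player 2. By (3) and Theorem 3(i), some strategy $\sigma_0$ holds player 2 to $a$ in $G$. Remove the strategies of player 1 in $D$ whose $G$-component differs from $\sigma_0$. The game remains free for him. For player 2 we now have:

- $(h,\tau_0)$ with $h\ne0$ is dominated by $(0,\tau_0)$;
- $(0,\text{rung }m)$ is dominated by $(0,\text{rung }m+1)$;
- for a strategy $\tau$ in $G$, $(0,\tau)$ is never better than $(0,\text{rung }0)$, so it is dominated by $(0,\text{rung }1)$.

So the game is free.

*Case 4.* $G\rightsquigarrow E:=z'\oplus^1C_2(x,y)$, where $y<_1z'<_1x$.

Since $E\rightsquigarrow C_1(x,z')$, (1) and (2) give
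$$AG\rightsquigarrow\bigoplus\nolimits^1_{l\in\mathbb N}\bigl(E\oplus^2\Lambda_2(x,z')\bigr).$$
A strategy of player 1 is a triple $(l,\sigma,k)$, with $\sigma\in\{\mathit{In},\mathit{Out}\}$ and $k$ a threshold. For each $l$, player 2 selects $x$ in $E$, or $y$ in $E$, or a rung.

Let $e$ be his strategy that selects $x$ in $E$ for all $l$. Every other strategy of player 2 is dominated: replace $y$ by $x$, or a rung by the next one. Keep only $e$ and the strategies $t_{h,m}$, for $h,m\in\mathbb N$, where $t_{h,m}$ selects $y$ in $E$ if $l<h$ and rung $m$ otherwise.

Let $k^*\in\{0,\infty\}$ be the threshold for which the ladder always yields $x$. Then $(l+1,\sigma,k^*)$ dominates $(l,\sigma,k)$. Indeed, the two agree against $e$ and against $t_{h,m}$ with $h>l+1$. For $h\le l+1$ the former yields $x$, the best outcome for player 1, while for $h=l+1$ the latter yields $y$ or $z'$.

Let $a$ be the worse of $x,z'$ for player 2. Let $\sigma_0$ be *In* if $a=x$ and *Out* otherwise. Remove all triples with $\sigma\neq\sigma_0$. The game remains free for player 1. The strategy $t_{h,m}$ is dominated by $t_{h,m+1}$. The strategy $e$ now always yields $a$, so it is dominated by $t_{0,0}$. So the game is free. □

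A free game inside one part of the tree gives us control over the rest of it. This yields the first main result.

**Theorem 10.** *Let $G$ be a two-player well-founded game with finitely many outcomes and no ties.*

(i) *If $G$ has a dictator, then $\mathit{val}(G)$ is the only solution of $AG$.*

(ii) *If $G$ has no dictator, then $AG\rightsquigarrow J$ for every restriction $J$ of $G$. In particular, every outcome of $G$ is a solution of $AG$.*

**Proof.** (i) Apply Note 6 to $AG$.

(ii) By (1) and Lemma 9, $AG\rightsquigarrow F\oplus^1AG$ for some free game $F$. The sum is free for player 2. Let $(\sigma^*,\tau^*)$ yield the favourite outcome $b$ of player 1 in $G$.

For $h\ge1$ and a strategy $\tau$ of player 2 in $G$, define his strategy $t_{h,\tau}$ in $AG$ as follows. After a message $l<h$ he announces $0$ and plays $\tau$. After a message $l\ge h$ he announces $1$ and plays $\tau^*$. Keep only the strategies of player 2 whose second component is some $t_{h,\tau}$.

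Consider a strategy $s$ of player 1 in the second summand that announces $l$ and answers $0$ by $\sigma$. Let $s'$ announce $l+1$, answer $0$ by $\sigma$, and answer $1$ by $\sigma^*$. Against $t_{h,\tau}$ the two agree if $h>l+1$, and $s'$ yields $b$ otherwise. Player 1 is not a dictator, so for some $\tau$ the pair $(\sigma,\tau)$ does not yield $b$. Against $t_{l+1,\tau}$ the strategy $s'$ is then better than $s$. Hence $s'$ dominates $s$.

So we may remove all strategies of player 1 in the second summand except those that announce $0$ and answer $0$ by an element of $J_1$. What remains is a copy of $F\oplus^1J'$, where $J'$ is $G$ with player 1 restricted to $J_1$. This game is free for player 2, so it reduces to $F\oplus^1J$. Finally, remove all strategies of player 1 in $F$, which are dominated because $F$ is free. This leaves a copy of $J$. □

By Note 2(ii), these reductions can be carried out one strategy at a time. The theorem also shows that perfect information puts no constraint on the games that can be reached.

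**Corollary 11.** *Let $J$ be a two-player strategic game with finitely many outcomes and no ties. Then some SPE-invariant game of depth four reduces to a copy of $J$.*

**Proof.** In $G$, player 1 chooses an element of $J_1$ or resigns. If he does not resign, player 2 chooses an element of $J_2$ or resigns. Resignation leads to a new outcome that is worst for the player who resigns and best for his opponent. Then $G$ has no dictator. The game $J$ is the restriction of $G$ in which nobody resigns and player 2 ignores the move of player 1. Apply Theorem 10. □

Taking for $J$ Matching Pennies, we see that IEWDS in an SPE-invariant game can end in a non-trivial game with no dominated strategies.

Next we show that both announcements are needed. The **security level** of a player is the best outcome $a$ such that one of his strategies always yields an outcome at least as good as $a$. The following result holds for any number of players.

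**Proposition 12.** *Let $G$ be finite, and precede it by a finite sequence of announcements, none of them made by player $i$. Then every solution of the extended game is at least as good for $i$ as his security level in $G$.*

**Proof.** Fix an IEWDS that leads to a trivial game. A strategy of $i$ assigns to each sequence $m$ of messages a strategy $\tau_m$ in $G$.

Fix $m$. At each stage, consider the opponents' remaining joint strategies that produce $m$, and let $X$ be the set of joint strategies in $G$ that they play after $m$. This set is finite and shrinks over time. So it takes finitely many non-empty values $X^1\supsetneq\dots\supsetneq X^r$. Let $P^q(\tau)$ be the sum of the payoffs of $i$ from $\tau$ against the elements of $X^q$. Choose $\tau_m$ so that $(P^r(\tau_m),\dots,P^1(\tau_m))$ is lexicographically maximal.

The strategy $(\tau_m)_m$ is never dominated. Otherwise, for some $m$ and $q$, some $\tau$ would be at least as good as $\tau_m$ throughout $X^q$ and better somewhere in it. Then $\tau$ would be lexicographically better than $\tau_m$.

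So this strategy belongs to the final game. Take a sequence $m$ produced in that game. Against every element of $X^r$ the strategy $\tau_m$ yields the solution. Since $\tau_m$ maximizes $P^r$, the solution is at least as good as the security level. □

Consider a finite win/draw/lose game in which all three results occur and both players can secure a draw. It has no dictator, yet by Proposition 12 a silent player cannot be made to lose. So in Theorem 10 neither announcement can be omitted.

## 5 Games with more than two players

For $n\ge3$ we make the game free for one player after another. The role of the small games of Section 3 is taken by veto games.

Let $\emptyset\ne B\subseteq N$ and $x\ne y$. In the **veto game** $V(B,x,y)$ each player in $B$ either *vetoes* or *passes*, and the other players have one strategy each. The outcome is $y$ if all players in $B$ pass, and $x$ otherwise.

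Given a strategy $\tau$ of a player, or a joint strategy $\tau$ of a set of players, let $G[\tau]$ be the extensive game left to the others when $\tau$ is fixed.

**Lemma 13.** *Let $U$ be a set of players that contains all those who move in $G$, and let $x=\mathit{val}(G)$. Suppose that some player in $U$ is not a dictator. Then $G\rightsquigarrow V(B,x,y)$ for some non-empty $B\subsetneq U$ and some $y$ such that $y<_kx$ for all $k\in B$.*

**Proof.** We use induction on $|U|$ and, for fixed $U$, on the rank. If nobody else moves, a player is a dictator. So $|U|\ge2$.

*Case 1.* Some $k\in U$ is a dictator.

Let $i\in U$ be a player who is not. If $G$ has an outcome $>_ix$, let $\tau$ be a strategy of $k$ that allows it. Otherwise $i$ cannot force $x$, and we let $\tau$ be the component of $k$ in the joint strategy given by Theorem 3(ii). In both situations $\tau$ does not force $x$.

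All strategies of $k$ that do not force $x$ are dominated. Removing all of them except $\tau$ gives a copy of $x\oplus^kG[\tau]$.

If $y:=\mathit{val}(G[\tau])$ differs from $x$, this game reduces to $V(\{k\},x,y)$. Otherwise, by the choice of $\tau$, player $i$ is not a dictator in $G[\tau]$. By the induction hypothesis, $G[\tau]\rightsquigarrow V(B,x,y)$ with $B\subsetneq U\setminus\{k\}$. So $G\rightsquigarrow V(B\cup\{k\},x,y)$. In both situations $y<_kx$, since $x$ is the favourite outcome of $k$.

*Case 2.* Some leaf is better than $x$ for some player in $U$.

Consider the truncations along the path $v_0,\dots,v_T$ to this leaf. In $G_0$ all players of $U$ are dictators, and in $G_T$ they are not. Take the least $t$ such that some player of $U$ is not a dictator in $G_t$. The player who moves at $v_{t-1}$ is still a dictator in $G_t$, because the value of $v_{t-1}$ is his best choice there. So Case 1 applies to $G_t$.

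*Case 3.* The outcome $x$ is the favourite of all players in $U$, and none of them can force it.

Let $k$ move at the root. If some child has a value $y\ne x$, then $G\rightsquigarrow V(\{k\},x,y)$ by truncating the children. Otherwise all children have value $x$ and $k$ cannot force $x$ in any of them. By the induction hypothesis, $G^w\rightsquigarrow V(B_w,x,y_w)$ with $B_w\subsetneq U$ for each child $w$. If there is only one child, we are done.

Suppose that there are several children and that $B_w\cup\{k\}\ne U$ for some $w$. Truncating the other children gives a copy of $V(B_w\cup\{k\},x,y_w)$.

It remains to consider the situation in which $B_w=U\setminus\{k\}$ for all $w$. For each player of $U\setminus\{k\}$ in turn, keep only "veto everywhere" and "pass everywhere". This is allowed, since the former dominates all his other strategies. Then keep only the moves $w$ for which $y_w$ is best for $k$, say $y_w=y$. We obtain a copy of $V(U\setminus\{k\},x,y)$. □

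For $C\subseteq N$, define $\rightsquigarrow_C$ like $\rightsquigarrow$, except that strategies of the players in $C$ may be removed whether or not they are dominated. Note 2(i) and Lemma 4 hold for $\rightsquigarrow_C$ with the same proofs.

**Lemma 14.** *Suppose that $G$ has no dictator and that $C\subsetneq N$. Then $AG\rightsquigarrow_CV(B,x,y)$ for some $B,x,y$ such that $B\cup C\ne N$ and $y<_kx$ for all $k\in B\setminus C$.*

**Proof.** Let $U:=N\setminus C$. Below, $\tau$ and $\tau'$ denote joint strategies of $C$ in $G$.

*Case 1.* For some $\tau$, some player in $U$ is not a dictator in $G[\tau]$.

Restrict the players in $C$ to announcing $0$ and playing $\tau$. What remains is a copy of $G[\tau]$ preceded by announcements of the players in $U$. Apply Lemma 13 to this game.

*Case 2.* For every $\tau$, all players in $U$ are dictators in $G[\tau]$.

Then $C\neq\emptyset$. Fix $c\in C$ and $i\in U$, and let $x$ be the favourite outcome of $i$ in $G$. Choose $\tau$ such that $x$ occurs in $G[\tau]$. By Theorem 3(ii), choose $\tau'$ such that $i$ cannot force $x$ in $G[\tau']$. Since $i$ is a dictator in both games, $\mathit{val}(G[\tau])=x$ and $y:=\mathit{val}(G[\tau'])\ne x$. Thus $G\rightsquigarrow_Cx$ and $G\rightsquigarrow_Cy$.

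In $AG$, apply the first reduction wherever $c$ has announced $0$, and the second one elsewhere. Then restrict $c$ to strategies that ignore the earlier announcements. We obtain a copy of $V(\{c\},x,y)$. □

**Lemma 15.** *Suppose that $G$ has no dictator and that $C\subsetneq N$. Then $AAG\rightsquigarrow_CF$ for some game $F$ that is free for a player outside $C$.*

**Proof.** By Lemmas 14 and 4, $AAG\rightsquigarrow_CAV(B,x,y)$. Take $i\notin B\cup C$, and let $l$ denote his announcement in $AV(B,x,y)$.

For each $k\in B$ in turn, keep the strategies that make arbitrary announcements and whose final choice is governed by a threshold $h_k\in\mathbb N\cup\{\infty\}$, as follows.

- If $y>_ix$, player $k$ passes iff $l\ge h_k$.
- If $y<_ix$, player $k$ passes iff $l<h_k$.

All strategies that always pass or always veto are kept. So each removed strategy passes after some sequence of announcements, and the other players can produce this sequence and pass as well. For $k\in B\setminus C$ the removed strategies are therefore dominated by always vetoing.

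Now take any strategy of $i$ and raise his announcement by $1$ in all circumstances. This never harms him. It helps him when all thresholds equal $l+1$, where $l$ is the number he would have announced. So the resulting game is free for $i$. □

**Theorem 16.** *Let $G$ be a well-founded game with $n\ge3$ players, finitely many outcomes and no ties.*

(i) *If $G$ has a dictator, then $\mathit{val}(G)$ is the only solution of $AAAG$.*

(ii) *If $G$ has no dictator, then $AAAG\rightsquigarrow J$ for every restriction $J$ of $G$. In particular, every outcome of $G$ is a solution of $AAAG$.*

**Proof.** Item (i) follows from Note 6. For (ii), put $K:=AAG$ and colour the sequences $m=(m_1,\dots,m_n)$ of first-round messages. The sequence $(0,\dots,0)$ has colour $0$. Any other sequence has the colour in $\{1,\dots,n\}$ that is congruent modulo $n$ to $m_2$ if $m_1$ is even, and to $m_3$ if $m_1$ is odd.

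Whatever strategy a player $c$ uses, his opponents can produce a sequence of colour $c$:

- for $c=1$, players 2 and 3 announce $1$;
- for $c=2$, player 1 announces $1$ and player 3 announces $2$;
- for $c\ge3$, player 1 announces $2$ and player 2 announces $c$.

Hence, if all summands of colour $c$ are free for $c$, then so is the whole game. Indeed, any strategy of $c$ can be improved in the summand just described.

We now enlarge a set $C$ of players, initially empty. We maintain that for each $c\in C$ the summands of colour $c$ are free for $c$, while all other summands equal $K$.

If $C\ne N$, Lemma 15 provides $i\notin C$ and a reduction $K\rightsquigarrow_CF$, where $F$ is free for $i$. Carry it out in all summands of colour $i$, as in Lemma 4. The summands with colours in $C$ are untouched, so the whole game stays free for all players in $C$. Therefore every step removes only dominated strategies. Add $i$ to $C$.

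Eventually $C=N$. We have $K\rightsquigarrow_NJ$, by letting everybody announce $0$ in both rounds and play in $J$. For the same reason as before, we may carry out this reduction in the summand of colour $0$.

Next, for $c=2,\dots,n$ in turn, remove the strategies of $c$ that do not announce $0$ in the first round when all preceding announcements are $0$. They are dominated, because the sequences of colour $c$ used above have $m_1\ne0$, and behaviour after such a first message has not been restricted further.

Finally, remove the strategies of player 1 with $m_1\ne0$. They are dominated as well, since players 2 and 3 can still answer such a message by announcing $1$. In the remaining game the first round always produces $(0,\dots,0)$. So this game is a copy of $J$. □

We do not know whether fewer than three rounds of announcements suffice when $n\ge3$.
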